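# How Much Data Does Label Shift Correction Need? Minimax Rates and Semiparametric Efficiency with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Label shift is the transfer learning problem in which class proportions change between training and deployment, while each class keeps its covariate distribution. How many labeled and unlabeled observations are needed to correct for it? Semiparametric theory gives the answer when the number of classes $K$ is fixed. We treat every $K$, assuming roughly balanced training classes, bounded importance weights, and a black-box classifier whose unknown confusion matrix is well conditioned.

We prove two main results. First, we determine the minimax rate for estimating prevalences and for learning over a class of dimension $d$, for all sample sizes, up to constant factors and the constant in one exponent. Accuracy $\varepsilon$ needs order $\min(d,K)/\varepsilon^2$ unlabeled points. With that many, order $d/\varepsilon^2+K\log(1/\varepsilon)$ labeled points are necessary and sufficient. With more unlabeled data, consistent correction is possible even when almost every class is absent from the training set. Second, the semiparametric efficiency bound becomes attainable at order $K\log K$ labeled points, and not before. Adjusted-count quantifiers, including the efficient quantifier SELSE, can require order $K^2$.

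## 1 Introduction

A classifier is often trained in one population and used in another. Under *label shift*, the two populations contain the same classes in different proportions. We observe labeled data from the first and unlabeled data from the second. **Quantification** is the task of estimating prevalences in the second population. **Adaptation** is the task of choosing a classifier that performs well there.

### 1.1 Label Shift with Many Classes

Suppose that causes of death are inferred from reported symptoms, and that we want the share of deaths due to infection in a new region. The symptoms of a specific disease may be stable across regions. The symptoms of "infection" are not, because the mix of infections changes. Thus even a question about one number forces us to work with many classes, each having few labeled examples.

### 1.2 Existing Quantifiers and Guarantees

**Adjusted Classify & Count** (ACC) [Forman, 2008] and **Black Box Shift Estimation** [Lipton et al., 2018] invert an empirical confusion matrix. Other methods maximize a likelihood [Saerens et al., 2002; Garg et al., 2020] or match feature means [Vaz et al., 2019; Dussap et al., 2023]. Li et al. [2026] study confidence regions for the importance weights.

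Our starting point is Chow [2022], who derived the semiparametric efficiency bound for fixed $K$ and attained it with **SELSE**, an ACC quantifier built on an estimated score. Lee et al. [2025] treat more general parameters. Maity et al. [2022] give minimax rates for binary nonparametric classification.

Azizzadenesheli et al. [2019] asked how many labeled and unlabeled observations adaptation requires, and proved the first generalization bound. Their bound contains the inverse of the smallest singular value of the joint confusion matrix, a factor of at least $K$. It is therefore informative only when both samples have size of order $K^2$ or more. Even an optimal estimate of the whole vector of proportions needs order $K/\varepsilon^2$ points of each kind to reach total variation error $\varepsilon$.

### 1.3 Our Contribution

Let $n$ and $m$ be the numbers of labeled and unlabeled points, and let $d$ be the pseudo-dimension of the loss class. Estimating one prevalence corresponds to $d=1$. Define

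$$
d'=d\wedge K,\qquad M=2+\frac{K\wedge m}{d'},\qquad D=\min\Big\{j\in\{1,2,\dots\}:\ (jK/n)^j\ge M\Big\}. \tag{1}
$$

Our first result is that the minimax error is of order

$$
\sqrt{d/n}+\sqrt{d'/m}+e^{-\Theta(D)},
$$

capped at one. The last term is the price of not knowing the confusion matrix. Since $D>n/K$, it is exponentially small in the number of labels per class.

Our second result locates the threshold for attaining Chow's bound at $n\asymp\sigma^{-2}K\log K$, where $\sigma$ measures the conditioning of the confusion matrix.

The main tool is a new procedure, **Sequentially Balanced Count** (SBC). It estimates any linear function of the importance weights with sub-Gaussian error and an exponentially small remainder, without estimating the weights themselves.

Several ideas come from elsewhere. Removing bias with sequentially chosen coefficients is the idea of online debiasing [Deshpande et al., 2018]. Our updates are stochastic saddle-point steps [Nemirovski et al., 2009]. Bartl and Mendelson [2025] chain individually sub-Gaussian estimators. Our small-sample estimator follows the polynomial method of Kong and Valiant [2018], who found a similar sublinear phenomenon for the residual variance in regression. The lower bound uses moment matching [Lepski et al., 1999; Wu and Yang, 2016]. For bias correction in other high-dimensional models, see Liu et al. [2017], Lin et al. [2024], and Chang and Kuchibhotla [2026].

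## 2 Methodology

We first fix notation and show why matrix inversion fails. We then describe our procedures.

### 2.1 Notation

The labels are $1,\dots,K$, with $K\ge2$, and class $y$ has covariate law $P_y$ on an arbitrary measurable space. The train set consists of $n$ IID pairs $(X_i,Y_i)$ with class probabilities $\mu_y$. The independent test set consists of $m$ IID points $X_j^{\rm te}$ from $\sum_y\pi_yP_y$. All of $\mu$, $\pi$ and the $P_y$ are unknown. The importance weights are $w_y=\pi_y/\mu_y$. Expectations under the train law, the test law and $P_y$ are written $\mathbb E$, $\mathbb E^{\rm te}$ and $\mathbb E_y$.

A fixed hard or soft classifier maps $x$ to a probability vector $\phi(x)\in\mathbb R^K$. With $e_y$ the standard basis vectors, put

$$
A_i=K\,e_{Y_i}\phi(X_i)^T,\qquad A=\mathbb E A_i .
$$

For uniform $\mu$, this is the usual confusion matrix. For $u,v\in\mathbb R^K$ we write

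$$
\langle u,v\rangle=\frac1K\sum_yu_yv_y,\qquad \|u\|^2=\langle u,u\rangle,\qquad \|u\|_1=\frac1K\sum_y|u_y|,\qquad u(x)=\sum_zu_z\phi_z(x).
$$

The procedures use two known constants $B$ and $\sigma$, specified in Section 3.1. Unless stated otherwise, $c$ and $C$ are positive constants depending only on these two, and may change from line to line.

### 2.2 Related Quantifiers: Further Details

An ACC quantifier chooses an $\mathbb R^{K-1}$-valued function $f$ and solves $\sum_y\hat\pi_y\widehat{\mathbb E}_yf=\widehat{\mathbb E}^{\rm te}f$ with $\sum_y\hat\pi_y=1$. Inverting a noisy matrix creates a bias that no choice of $f$ can remove.

**Proposition 2.1 (Quadratic Barrier for ACC).** *Let $K$ be even, $K\le n\le m$, and $n/K^2\to0$. There are distributions in the model of Section 3.1, and a set of classes, for which the following holds with probability tending to one. Every ACC quantifier is either undefined or overestimates the prevalence of that set by at least $K/(32n)$, which is of larger order than $n^{-1/2}$. SELSE also overestimates it by at least this amount.*

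### 2.3 A Concise Description of SBC

For any vectors $r,u^1,\dots,u^N$,

$$
\langle w,r\rangle=\Big\langle w,\ r-\frac1N\sum_{s=1}^NA_su^s\Big\rangle+\frac1N\sum_{s=1}^Nw_{Y_s}u^s(X_s). \tag{2}
$$

Suppose that $u^s$ is chosen before observation $s$ is seen. Then $w_{Y_s}u^s(X_s)$ has conditional mean $\mathbb E^{\rm te}u^s(X)$, which the test set can estimate without knowledge of $w$. The first term involves an observable residual. SBC uses a game between two gradient methods to shrink that residual by a constant factor, and then repeats on what is left.

Let $N_0=\lceil C_0K/\sigma^2\rceil$. The constants $C_0$ and $c_0\le1$ depend only on $B$ and are fixed in Lemma 3.1. We write $\Pi$ for Euclidean projection.

> **One Stage.** The inputs are a vector $r$ with $\|r\|\le1$, a level $t\ge1$, and $N$ fresh train points.
>
> **Step 1.** Set $\kappa=\sqrt{t/N}$, $\eta=(KN)^{-1/2}$, and
> $$\mathcal U=\{u:\|u\|\le1,\ \|u\|_\infty\le1/\kappa\},\qquad \mathcal V=\{v:\|v\|\le1,\ \|v\|_\infty\le c_0\sigma/\kappa\}.$$
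>
> **Step 2.** Starting from $u^1=v^1=0$, compute
> $$u^{s+1}=\Pi_{\mathcal U}(u^s+\eta A_s^Tv^s),\qquad v^{s+1}=\Pi_{\mathcal V}\big(v^s+\eta(\sigma r-A_su^s)\big).$$
>
> **Step 3.** Set $f=(\sigma N)^{-1}\sum_{s\le N}u^s$ and $\tilde r=r-(\sigma N)^{-1}\sum_{s\le N}A_su^s$. Return $f$ and a minimizer $r'$ of $\|\tilde r-r'\|_1$ subject to $\|r'\|\le1/4$.

> **The Estimator $\mathrm{SBC}_t(b)$ of $\langle b,w\rangle$,** for $\|b\|=1$.
>
> **Step 1.** Set $r_1=b$ and $J=\lfloor n/(2N_0)\rfloor$.
>
> **Step 2.** For $j=1,\dots,J$, run one stage on $4^{j-1}r_j$, at level $t+j+3$, with $N_j=\max(N_0,\lfloor 2^{-j-1}n\rfloor)$ fresh points. Multiply the outputs by $4^{1-j}$, and call them $f_j$ and $r_{j+1}$.
>
> **Step 3.** Let $f=\sum_jf_j$. Return the test-set average of $f(X)$ truncated at $\pm\sigma^{-1}\sqrt{m/t}$.

The stages use at most $JN_0+n/2\le n$ points. For general $b$, set $\mathrm{SBC}_t(b)=\|b\|\,\mathrm{SBC}_t(b/\|b\|)$ and $\mathrm{SBC}_t(0)=0$.

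### 2.4 Polynomial Weights

When there are too few labels for SBC, we estimate a polynomial approximation of $A^{-1}$ without bias. Fix an integer $1\le J\le n/2$ and form $2J$ disjoint batches of $N=\lfloor n/(2J)\rfloor$ train points. Let $\hat L_i$ be the average of $A_s$ over batch $i$ when $i$ is odd, and the average of $A_s^T$ when $i$ is even. Define coefficients $\alpha_j$ by

$$
\sum_{j=0}^{J-1}\alpha_j\lambda^{j+1}=1-(1-\lambda/B^2)^J,
$$

and set

$$
z_0=\frac Km\sum_{j=1}^m\phi(X_j^{\rm te}),\qquad z_i=\hat L_iz_{i-1},\qquad \hat w=\sum_{j=0}^{J-1}\alpha_jz_{2j+1}.
$$

For a loss function $\ell$, let $\hat R_J(\ell)$ be the average of $\hat w_Y\ell(X,Y)$ over batch $2J$.

## 3 Theoretical Results

We specify the model, state the intermediate results, and deduce the two main theorems. The remaining proofs are in the Appendix.

### 3.1 Model Specification

Fix $B\ge2$ and $0<\sigma\le1/8$. The model consists of all distributions satisfying:

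* **A1.** $\mu_y\le B/K$ and $\mathbb E\phi_y(X)\le B/K$ for all $y$.
* **A2.** $w_y\le B$ for all $y$.
* **A3.** The smallest singular value of $A$ is at least $\sigma$.

Thus no class is much more frequent, or much more often predicted, than average. The classifier need not be accurate or calibrated.

The matrix $A$ is nonnegative, and its row and column sums are at most $B$. Hence its operator norm is at most $B$, and

$$
\mathbb Ev_Y^2\le B\|v\|^2,\qquad \mathbb Eu(X)^2\le B\|u\|^2,\qquad \|Au\|_1\le B\|u\|_1. \tag{3}
$$

By A3 every row sum $K\mu_y$ is at least $\sigma$.

For adaptation, let $\mathcal L$ be a countable class of measurable losses $\ell(x,y)\in[0,1]$ with pseudo-dimension at most $d$, where $d\ge1$. For zero-one losses this is the VC dimension. The test risk is $R(\ell)=\mathbb E[w_Y\ell(X,Y)]$.

For efficiency, consider $\theta=\sum_ya_y\pi_y$ with $a\in[-1,1]^K$. Call $f$ *unbiased* if $\mathbb E_yf=a_y$ for all $y$, and define

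$$
V^{\rm eff}=\min_{f\text{ unbiased}}\Big\{\frac{\operatorname{Var}^{\rm te}f(X)}m+\frac{\mathbb E[w_Y^2(f(X)-a_Y)^2]}n\Big\}.
$$

Let $f^*$ be the minimizer. To identify it, define a probability vector $\gamma$ and a number $\Gamma$ by $\Gamma\gamma_y=\pi_y/m+\pi_y^2/(n\mu_y)$. By the law of total variance, the objective equals

$$
\Gamma\operatorname{Var}_\gamma f(X)-\Gamma\operatorname{Var}_\gamma a_Y+m^{-1}\operatorname{Var}_\pi a_Y,
$$

where the subscript gives the class probabilities. So $f^*$ is the unbiased function of least norm under the $\gamma$-mixture. Equivalently, it is the unique unbiased linear combination of the posterior probabilities under $\gamma$.

Write $\bar a=(a_y-a_K)_{y<K}$, and let $s_\gamma$ and $\mathcal I(\gamma)$ be the mixture score and information. Then $f^*$ is a constant plus $\bar a^T\mathcal I(\gamma)^{-1}s_\gamma$. With $\mathcal I(\cdot\,;{\rm Cat})$ the information of a categorical observation, this gives

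$$
V^{\rm eff}=\bar a^T\Big[\Gamma\big(\mathcal I(\gamma)^{-1}-\mathcal I(\gamma;{\rm Cat})^{-1}\big)+m^{-1}\mathcal I(\pi;{\rm Cat})^{-1}\Big]\bar a,
$$

which is the efficiency bound of Chow [2022].

For the efficiency result only, we consider sequences of problems and add two assumptions:

* **B1.** $w_y\ge1/B$ for all $y$.
* **B2.** Some regression method, using $n_0=o(n)$ train points, estimates $\mathbb E[b_Y\mid X]$ with expected $L^2$ error tending to zero uniformly over $b\in[-1,1]^K$. The rate is known but may be arbitrarily slow.

B2 plays the role of Chow's assumption that the score can be learned. It holds for cell means if the covariate takes $o(n)$ values. It also holds for histograms if these regression functions lie in a fixed Hölder ball on a cube.

### 3.2 Intermediate Results

In the first two lemmas, all constants depend only on $B$.

**Lemma 3.1 (One Stage).** *If $c_0$ is small enough, $C_0$ is large enough and $N\ge N_0$, then with probability at least $1-6e^{-t}$,*

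$$
\big|\langle w,r\rangle-\langle w,r'\rangle-\mathbb E^{\rm te}f(X)\big|\le C\sigma^{-1}\sqrt{t/N}.
$$

**Lemma 3.2 (Error of SBC).** *For every $b$ and $t\ge1$, with probability at least $1-e^{-t}$,*

$$
|\mathrm{SBC}_t(b)-\langle b,w\rangle|\le C\|b\|\Big(\sigma^{-1}\sqrt{t/n+t/m}+e^{-c\sigma^2n/K}\Big).
$$

The level $t$ does not appear in the exponential term. This is why the costs of $d$ and $K$ add rather than multiply.

**Lemma 3.3 (Error of Polynomial Weights).** *We have*

$$
\mathbb E\sup_{\ell\in\mathcal L}|\hat R_J(\ell)-R(\ell)|\le Ce^{-cJ}+\big(C(1+JK/n)\big)^J\sqrt{d/(K\wedge m)}.
$$

*If $N,m\ge K$, then also $\mathbb E\|\hat w-w\|\le Ce^{-cJ}+C^J\sqrt{K/N+K/m}$.*

**Lemma 3.4 (Learning the Efficient Function).** *Assume B1, B2 and $(n\wedge m)/K\to\infty$. From $o(n)$ train points and $o(m)$ test points one can construct $\hat f$ with $\mathbb E\|\hat f-f^*\|_{L^2}\to0$. Moreover, $f^*(X)^2$ is uniformly integrable along the sequence. Both statements hold under the train and test laws.*

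For the lower bounds, call $\varepsilon$ *unattainable* if there are a finite covariate space, a hard classifier $\phi$, and a family of at most $2^d$ classifiers with the following property. Every rule that selects from the family has excess zero-one test risk at least $\varepsilon/16$ with probability at least $1/4$, under some distribution in the model. When $d=1$, we also require the same lower bound for the error of every estimator of the prevalence of some fixed set of classes.

**Lemma 3.5 (Three Obstructions).** *The following are unattainable:*

1. $c\min(1,\sqrt{d'/m})$;
2. $c\min(1,\sqrt{d/n})$;
3. *$8^{-J}/4$, for any integer $J\ge1$ satisfying*

$$
\vartheta:=\frac{4e\sigma^2n}{JK}\le\frac12,\qquad 24M\vartheta^J\le1,\qquad K\ge256\cdot64^Jd'. \tag{4}
$$

*The distributions used in part 3 have $K$ covariate values and weights in $[1/2,3/2]$. When $d=1$ they satisfy $V^{\rm eff}\asymp1/n+1/m$.*

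### 3.3 Main Results

Recall $d'$, $M$ and $D$ from (1).

**Theorem 3.6 (Minimax Rate of Label Shift Correction).** *Let $K\ge2$ and $n,m,d\ge1$ be arbitrary.*

*(a) For every $\phi$ and $\mathcal L$ there is an estimator $\hat R$ such that, under every distribution in the model, with probability at least $9/10$,*

$$
\sup_{\ell\in\mathcal L}|\hat R(\ell)-R(\ell)|\le C\Big(\sqrt{d/n}+\sqrt{d'/m}+e^{-cD}\Big).
$$

*A bound of the same form therefore holds for the excess test risk of a minimizer of $\hat R$, or a minimizer to within $1/n$.*

*(b) For some $\phi$ and some class $\mathcal L$ of zero-one losses of dimension at most $d$, every rule that selects from $\mathcal L$ has excess test risk at least*

$$
c\min\Big\{1,\ \sqrt{d/n}+\sqrt{d'/m}+e^{-CD}\Big\}
$$

*with probability at least $1/4$, under some distribution in the model. With $d=1$, the same lower bound holds for estimating the prevalence of a set of classes.*

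To read this as a sample complexity, note that $D>J$ exactly when $n>JKM^{-1/J}$. So for small $\varepsilon$, the conditions

$$
m\gtrsim\frac{d\wedge K}{\varepsilon^2},\qquad n\gtrsim\frac d{\varepsilon^2}+K\log(1/\varepsilon)\,M^{-\alpha/\log(1/\varepsilon)}
$$

are sufficient for accuracy $\varepsilon$ with one constant $\alpha>0$, and necessary with another. The last factor is of constant order whenever $M$ is at most polynomial in $1/\varepsilon$. In particular, if $m$ has the smallest possible order, the labeled sample complexity is

$$
n\asymp d/\varepsilon^2+K\log(1/\varepsilon).
$$

If instead $d$ is fixed and $m\ge K\to\infty$, consistency is possible exactly when $\liminf\log n/\log K\ge1$. For example, $n=K/\log K$ gives error $K^{-\Theta(1/\log\log K)}$, although only a vanishing fraction of the classes has been observed.

**Theorem 3.7 (Threshold for Semiparametric Efficiency).** *There are constants $c_*,C_*>0$, depending only on $B$, such that the following holds as $K\to\infty$.*

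*(a) Assume B1, B2, $m/K\to\infty$ and $n\ge C_*\sigma^{-2}K\log K$. There is an estimator satisfying, along every such sequence of distributions in the model,*

$$
\hat\theta-\theta=\frac1m\sum_{j=1}^m\big(f^*(X_j^{\rm te})-\theta\big)-\frac1n\sum_{i=1}^nw_{Y_i}\big(f^*(X_i)-a_{Y_i}\big)+o_{\mathbb P}\Big(\sqrt{\tfrac1n+\tfrac1m}\Big).
$$

*If $V^{\rm eff}\gtrsim1/n+1/m$, then $(\hat\theta-\theta)/\sqrt{V^{\rm eff}}\to\mathcal N(0,1)$ in distribution.*

*(b) Suppose $n\le c_*\sigma^{-2}K\log K$, with $m$ arbitrary. For all large $K$, every estimator of the prevalence of a certain set of classes errs by at least $K^{-1/4}$ with probability at least $1/4$, under some distribution in the model. These distributions satisfy B1 and $V^{\rm eff}\asymp1/n+1/m$, and they satisfy B2 if $n/K\to\infty$.*

When $n,m\ge K$, the error in (b) exceeds $\sqrt{V^{\rm eff}}$ by a factor of order at least $K^{1/4}$. Below the threshold, even the rate given by the efficiency bound is out of reach.

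### 3.4 Proof of Main Results

Throughout, $T=n/K$.

**Proof of Theorem 3.6(a).** Let $C_1$ be a large constant. If $D\le C_1$, take $\hat R=0$. Two cases remain.

*Case 1: $C_1<D\le C_1T$.* Here $T>1$. From the first $N=\lceil n/2\rceil$ train points, form

$$
\hat b_\ell=\frac KN\sum_{i\le N}\ell(X_i,Y_i)e_{Y_i},\qquad h=\frac KN\sum_{i\le N}e_{Y_i},\qquad H=\|h\|.
$$

Then $\langle\hat b_\ell,w\rangle$ is the empirical risk computed with the true weights. Tool T3 of the Appendix gives

$$
\mathbb E\sup_\ell|\langle\hat b_\ell,w\rangle-R(\ell)|\le C\sqrt{d/n}.
$$

Also $\mathbb EH^2\le B^2+K/N\le C$. By Markov's inequality, with probability at least $0.92$ the supremum is at most $C\sqrt{d/n}$ and $H\le C$.

Condition on these $N$ points. The set $\mathcal B=\{\hat b_\ell:\ell\in\mathcal L\}$ lies in the ball of radius $H$. By Cauchy–Schwarz within each class,

$$
\|\hat b_\ell-\hat b_{\ell'}\|^2\le\frac1N\sum_{i\le N}h_{Y_i}(\ell-\ell')^2(X_i,Y_i),
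$$

and the weights $h_{Y_i}/N$ sum to $H^2$. Use T3 when $d\le K$ and a volume bound when $d>K$. For every $k\ge1$, they give a net $\mathcal B_k\subset\mathcal B$ of radius $2^{-k}H$ with $\log|\mathcal B_k|\le C_2d'k$. Put $\mathcal B_0=\{0\}$.

For $1\le k\le k_*=\lceil\log_2n\rceil$, link each point of $\mathcal B_k$ to a nearest point of $\mathcal B_{k-1}$. The difference between the two has norm at most $2^{1-k}H$. Apply SBC to each such difference at level $(C_2+5)d'k$, always using the remaining train points and the test set. By a union bound, all the conclusions of Lemma 3.2 hold except with probability $\sum_{k\ge1}e^{-5k}<0.01$.

Define $\hat R(\ell)$ by adding these estimates along the chain joining $0$ to the point of $\mathcal B_{k_*}$ nearest to $\hat b_\ell$. Uniformly in $\ell$,

$$
|\hat R(\ell)-\langle\hat b_\ell,w\rangle|\le\frac{BH}n+CH\sum_{k\ge1}2^{-k}\Big(\sqrt{d'k/n+d'k/m}+e^{-cT}\Big).
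$$

Since $T\ge D/C_1$, this proves the claim.

*Case 2: $D>C_1\max(1,T)$.* Put $Q=(D-1)/T$ and $J=\lfloor(D-1)/8\rfloor\ge1$. Then $Q\ge C_1/2$, and the definition of $D$ gives $Q^{D-1}<M\le2K$. This forces $n\ge2J$, because otherwise $Q\ge4K$. It also gives $M\ge2^{D-1}\ge4$, so $d=d'$ and $d/(K\wedge m)\le2/M$.

Take $\hat R=\hat R_J$. For $C_1$ large, the constant $C$ of Lemma 3.3 satisfies

$$
\big(C(1+J/T)\big)^J\le Q^{2J}\le M^{1/4}.
$$

The expected uniform error is thus at most $Ce^{-cJ}+\sqrt2M^{-1/4}\le Ce^{-cD}$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 3.6(b).** It suffices to obtain each of the three terms separately. The first two are parts 1 and 2 of Lemma 3.5.

For the third, take $J=2D$. Since $\sigma\le1/8$ and $D>T$, we have $\vartheta\le T/(10D)\le1/10$ and $\vartheta^J\le1/(100M)$. If the last condition of (4) holds, then $64^{-D}/4$ is unattainable. If it fails, then $64^{-D}\le16\sqrt{d'/K}$. Because $e^{-D}\le e^{-T}\le T^{-1/2}$, it follows that $(64e)^{-D}\le16\sqrt{d/n}$, and part 2 already gives the bound. ∎

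**Proof of Theorem 3.7(a).** Construct $\hat f$ by Lemma 3.4. As in SELSE, split the remaining train and test points into halves I and II. With $n_{\rm I}$ the number of train points in half I, put

$$
b=\frac K{n_{\rm I}}\sum_{i\in{\rm I}}\big(a_{Y_i}-\hat f(X_i)\big)e_{Y_i},\qquad \hat\theta^{\rm I}=\widehat{\mathbb E}^{\rm te,I}\hat f+\mathrm{SBC}_t(b).
$$

Here SBC is run on half II, with $t=\max(1,1/\|b\|)$. Define $\hat\theta^{\rm II}$ by exchanging the halves, and let $\hat\theta$ be the average of the two.

Because $f^*$ is unbiased, the conditional mean of $b_y$ given $\hat f$ is $K\mu_y\mathbb E_y(f^*-\hat f)$. Therefore

$$
\mathbb E\big[\|b\|^2\mid\hat f\big]\le B\|\hat f-f^*\|_{L^2}^2+\frac{CK}n\big(1+\|\hat f\|_{L^2}^2\big),
$$

and $\|b\|\to0$ in probability.

For $C_*$ large in terms of $B$, the exponential term in Lemma 3.2 is eventually at most $K^{-1/2}T^{-1/2}=n^{-1/2}$. Apply that lemma conditionally on $b$. Except with probability $e^{-1/\|b\|}$, the SBC error is at most $C(\|b\|+\|b\|^{1/2})\sqrt{1/n+1/m}$. Hence

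$$
\hat\theta^{\rm I}=\widehat{\mathbb E}^{\rm te,I}\hat f-\widehat{\mathbb E}^{\rm tr,I}\big[w_Y(\hat f(X)-a_Y)\big]+o_{\mathbb P}\big(\sqrt{1/n+1/m}\big).
$$

Replacing $\hat f$ by $f^*$ changes the right side by a term with conditional mean zero and conditional variance at most $C(1/n+1/m)\|\hat f-f^*\|_{L^2}^2$. This is negligible. So is the effect of restoring the $o(n)$ and $o(m)$ points used for $\hat f$. Averaging the halves gives the expansion.

Its leading term has mean zero and variance $V^{\rm eff}$. When $V^{\rm eff}\gtrsim1/n+1/m$, the uniform integrability in Lemma 3.4 gives Lindeberg's condition. ∎

**Proof of Theorem 3.7(b).** Take $d=1$ and $J=\lfloor(\log K)/10\rfloor$. For $c_*$ small and $K$ large, $\vartheta\le e^{-20}$, so $\vartheta^J\le e^{20}K^{-2}$. Also $M\le2K$ and $64^J\le K^{0.42}$. Thus (4) holds, and Lemma 3.5 gives an error of at least $8^{-J}/64\ge K^{-0.21}/64$. This exceeds $K^{-1/4}$ for large $K$. The remaining claims follow from the last statement of that lemma. ∎

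## 4 Conclusion

Correcting for label shift takes far less data than estimating the shift class by class. The cost of an unknown confusion matrix decays exponentially in the number of labels per class, and order $\log K$ labels per class suffice for semiparametric efficiency.

Some questions remain open. We have not identified the constant in the exponent of Theorem 3.6, treated long-tailed training distributions, or shown that $m/K\to\infty$ is necessary for efficiency. Our adaptation lower bound concerns rules that select from the given class. Finally, SBC and the polynomial weights run in polynomial time, but the chaining step in Theorem 3.6 need not.

## 5 Appendix

### 5.1 Standard Tools

**T1** [Freedman, 1975]. Let $Z_1,\dots,Z_N$ be adapted, with $|Z_s|\le\Lambda$ and $\mathbb E[Z_s^2\mid\text{past}]\le\nu$. With probability at least $1-2e^{-t}$,

$$
\Big|\sum_s\big(Z_s-\mathbb E[Z_s\mid\text{past}]\big)\Big|\le\sqrt{2N\nu t}+2\Lambda t .
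$$

**T2** [Zinkevich, 2003]. Let $\mathcal W$ be a closed convex subset of the unit ball containing $z^1=0$, and let $z^{s+1}=\Pi_{\mathcal W}(z^s+\eta g^s)$. For every sequence $g^s$ and every $z\in\mathcal W$,

$$
\sum_s\langle z-z^s,g^s\rangle\le\frac1{2\eta}+\frac\eta2\sum_s\|g^s\|^2 .
$$

**T3** [van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1]. For $0<\epsilon<1$, the class $\mathcal L$ has an $\epsilon$-net of size at most $(C/\epsilon)^{Cd}$ in $L^2$ of any probability measure. Suppose a countable class with envelope $|F|$ has nets of this size at radius $\epsilon\|F\|_{L^2(Q)}$, for every finitely supported $Q$. Then the expected uniform deviation of its empirical means on $N$ IID points is at most $C\|F\|_{L^2}\sqrt{d/N}$.

The last bound applies to any class of the form

$$
(x,y)\mapsto F(x,y)\int\ell\,d\nu_{x,y},\qquad \ell\in\mathcal L, \tag{5}
$$

where $\nu_{x,y}$ is a sub-probability kernel. Indeed, by Jensen's inequality, the $L^2(Q)$ distance between two such functions is at most $\|F\|_{L^2(Q)}\|\ell-\ell'\|_{L^2(Q')}$. Here $Q'=\int F^2\nu_{x,y}\,dQ/\int F^2dQ$ is a sub-probability measure.

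### 5.2 Proofs of the Upper Bounds

**Proof of Lemma 3.1.** Let $u^*=\sigma A^{-1}r$, so that $\|u^*\|\le1$. Let $u^\circ$ be $u^*$ with its coordinates of magnitude above $1/\kappa$ set to zero. Then $u^\circ\in\mathcal U$ and $\|u^*-u^\circ\|_1\le\kappa$.

We use the relations

$$
\langle v,A_su\rangle=v_{Y_s}u(X_s),\qquad \|A_su\|^2=Ku(X_s)^2,\qquad \|A_s^Tv\|^2\le Kv_{Y_s}^2 .
$$

Apply T2 to the $v$-updates with any comparator $v\in\mathcal V$, and to the $u$-updates with comparator $u^\circ$. Adding the two inequalities cancels the terms $\langle v^s,A_su^s\rangle$ and gives

$$
\sigma N\max_{v\in\mathcal V}\langle v,\tilde r\rangle\le\sum_s\langle v^s,\sigma r-A_su^\circ\rangle+\frac1\eta+\frac\eta2\sum_s(2+KZ_s), \tag{6}
$$

where $Z_s=2u^s(X_s)^2+(v^s_{Y_s})^2$.

We have $0\le Z_s\le3/\kappa^2$. By (3), its conditional mean is at most $3B$, so its conditional second moment is at most $9B/\kappa^2$. Since $t/\kappa^2=N$, T1 gives $\sum_sZ_s\le CN$. The last two terms of (6) then total at most $C\sqrt{KN}$.

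Each summand of the first term has conditional mean

$$
\langle v^s,A(u^*-u^\circ)\rangle\le\frac{c_0\sigma}\kappa\,B\kappa=Bc_0\sigma .
$$

The variable $v^s_{Y_s}u^\circ(X_s)$ is bounded by $c_0\sigma/\kappa^2$ and has conditional second moment at most $B(c_0\sigma/\kappa)^2$. A second use of T1 bounds the first term of (6) by $Cc_0\sigma N$. For suitable $c_0$ and $C_0$, we obtain

$$
\max_{v\in\mathcal V}\langle v,\tilde r\rangle\le Cc_0+C\sigma^{-1}\sqrt{K/N}\le1/4 .
$$

The support function of an intersection of two norm balls is the infimal convolution of their support functions. The left side therefore equals

$$
\min_{r''}\Big\{\|r''\|+\frac{c_0\sigma}\kappa\|\tilde r-r''\|_1\Big\}.
$$

A minimizer is feasible in Step 3, so $\|\tilde r-r'\|_1\le\kappa/(4c_0\sigma)$. By A2, $|\langle w,\tilde r-r'\rangle|\le C\kappa/\sigma$.

Finally, as in (2),

$$
\langle w,r-\tilde r\rangle=\frac1{\sigma N}\sum_sw_{Y_s}u^s(X_s).
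$$

The summands have conditional means $\mathbb E^{\rm te}u^s(X)$, are bounded by $B/\kappa$, and have conditional second moments at most $B^3$. A third use of T1 shows that this quantity is within $C\kappa/\sigma$ of $\mathbb E^{\rm te}f(X)$. The three uses of T1 fail with total probability at most $6e^{-t}$. ∎

**Proof of Lemma 3.2.** Assume $\|b\|=1$. By construction, $\|r_j\|\le4^{1-j}$ and $\|f\|\le2/\sigma$ on every sample path. Also $N_j\ge2^{-j-2}n$. Apply Lemma 3.1 conditionally at each stage and sum. Except with probability $\sum_j6e^{-t-j-3}\le e^{-t}/2$,

$$
|\langle w,b\rangle-\mathbb E^{\rm te}f(X)|\le B4^{-J}+\frac C\sigma\sum_{j\ge1}4^{-j}\sqrt{\frac{2^j(t+j+3)}n}\le Ce^{-c\sigma^2n/K}+\frac C\sigma\sqrt{\frac tn}.
$$

The function $f$ is independent of the test set, and $\mathbb E^{\rm te}f(X)^2\le4B^2/\sigma^2$. Truncation at $\sigma^{-1}\sqrt{m/t}$ therefore changes its mean by at most $C\sigma^{-1}\sqrt{t/m}$. By T1 at level $t+2$, the truncated average deviates from its mean by at most the same order, except with probability $e^{-t}/2$. ∎

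**Proof of Lemma 3.3.** Let $L_i=\mathbb E\hat L_i$, which is $A$ or $A^T$. Since $\mathbb Ez_0=A^Tw$, independence gives

$$
\mathbb E\hat w=w-(I-AA^T/B^2)^Jw,\qquad\text{so}\qquad\|\mathbb E\hat w-w\|\le Be^{-\sigma^2J/B^2}.
$$

Put $\beta=B^2+BK/N$. For fixed $v$, (3) gives $\mathbb E\|(\hat L_i-L_i)v\|^2\le BK\|v\|^2/N$. Also $\mathbb E\|z_0-\mathbb Ez_0\|^2\le K/m$. Consequently,

$$
\mathbb E\|z_i\|^2\le\beta^i(B^4+K/m).
$$

For odd $k<2J$, telescoping gives

$$
z_k-\mathbb Ez_k=L_k\cdots L_1(z_0-\mathbb Ez_0)+\sum_{i=1}^kL_k\cdots L_{i+1}(\hat L_i-L_i)z_{i-1}. \tag{7}
$$

Taking norms and using $\sum_j|\alpha_j|\le2^J$ proves the second claim.

For the first claim, let $b_\ell=K\mathbb E[\ell(X,Y)e_Y]$. Then $R(\ell)=\langle b_\ell,w\rangle$ and $\|b_\ell\|\le B$. Take the inner product of (7) with $b_\ell$, and for term $i$ put $h_\ell=L_{i+1}^T\cdots L_k^Tb_\ell$. Every coordinate of $h_\ell$ is the integral of $\ell$ against a fixed nonnegative measure of mass at most $B^{2J}$.

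Given $z_{i-1}$, term $i$ is a centered average over batch $i$. The function averaged is $(h_\ell)_Y\,z_{i-1}(X)$ for odd $i$, and $h_\ell(X)\,(z_{i-1})_Y$ for even $i$. Both have the form (5). By T3 and (3), the conditional expected supremum is at most $C^J\|z_{i-1}\|\sqrt{d/N}$.

In the same way, the first term of (7) contributes at most $C^J\sqrt{d/m}$. The last batch contributes at most $C\|\hat w\|\sqrt{d/N}$ through $\hat R_J(\ell)-\langle b_\ell,\hat w\rangle$. The total stochastic error is thus at most

$$
C^J\Big(\beta^{J-1/2}\sqrt{1+K/m}\,\sqrt{d/N}+\sqrt{d/m}\Big).
$$

The claim follows from $1/N\le\beta/K$ and $\beta\le C(1+JK/n)$. ∎

**Proof of Lemma 3.4.** The construction uses alternating conditional expectations, in the spirit of Breiman and Friedman [1985].

Let $\varrho_y=(nw_y+mw_y^2)/(n+m)$. Then $\gamma_y\propto\mu_y\varrho_y$ and $B^{-2}\le\varrho_y\le B^2$. Hence the $L^2$ norms under the train, test and $\gamma$-mixtures are uniformly equivalent, as are $\|\cdot\|$ and the norm of $L^2(\gamma)$. Define

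$$
Sb(x)=\frac{\mathbb E[\varrho_Yb_Y\mid X=x]}{\mathbb E[\varrho_Y\mid X=x]},\qquad (S^*f)_y=\mathbb E_yf .
$$

These are conditional expectations under $\gamma$. They are adjoint to each other and are contractions in $L^2$ and $L^\infty$.

For any $b$, let $u$ solve $(Au)_y=K\mu_yb_y$. The function $f(x)=u(x)$ satisfies $S^*f=b$ and $\|f\|_{L^2}\le C\|b\|$. Thus

$$
\|b\|_{L^2(\gamma)}^2=\mathbb E_\gamma[(Sb)f]\le C\|Sb\|_{L^2}\|b\|,
$$

and $cI\preceq S^*S\preceq I$. The least-norm unbiased function is therefore

$$
f^*=S(S^*S)^{-1}a=\sum_{j\ge0}Sr_j,\qquad r_j=(I-S^*S)^ja .
$$

We have $\|r_j\|_\infty\le2^j$ and $\|r_j\|\le C(1-c)^j$. The sum of the first $J$ terms is bounded by $2^J$ and lies within $C(1-c)^J$ of $f^*$ in $L^2$. This proves uniform integrability.

Next, compute polynomial weights of slowly growing degree from $\lceil\sqrt{nK}\rceil$ train points and $\lceil\sqrt{mK}\rceil$ test points. Clip them to $[1/B,B]$ and substitute them into $\varrho$. By Lemma 3.3, the resulting $\hat\varrho$ satisfies $\mathbb E\|\hat\varrho-\varrho\|\to0$.

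Fix $J$ and set $\hat r_0=a$. For $j=0,\dots,J-1$, perform two steps.

1. On $n_0$ fresh points, regress $\hat\varrho_Y(\hat r_j)_Y$ and $\hat\varrho_Y$ on $X$, rescaling as needed for B2. Let $\hat h_j$ be their ratio, with the denominator floored at $B^{-2}$ and the ratio truncated at $\pm2^j$.
2. On $N=\lceil\sqrt{nK}\rceil$ fresh points, average $\hat h_j$ within each class, using zero for an absent class. Subtract this vector from $\hat r_j$ to obtain $\hat r_{j+1}$.

Then $\|\hat r_j\|_\infty\le2^j$. By B2 and the consistency of $\hat\varrho$, we have $\mathbb E\|\hat h_j-S\hat r_j\|_{L^2}\to0$. If class $y$ has $N_y$ points in step 2, its average has mean squared error at most

$$
4^j\,\mathbb E\frac2{N_y+1}\le\frac{2\cdot4^jK}{\sigma N}\to0 .
$$

By induction, $\mathbb E\|\hat r_j-r_j\|\to0$ and $\mathbb E\|\hat h_j-Sr_j\|_{L^2}\to0$ for each fixed $j$. All these bounds involve only known quantities. Letting $J\to\infty$ slowly enough, $\hat f=\sum_{j<J}\hat h_j$ is consistent and uses $o(n)$ train points. ∎

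### 5.3 Proofs of the Lower Bounds

**A family of distributions.** Let $G=\min(d,\lfloor K/2\rfloor)$ and $k=\lfloor K/(2G)\rfloor$. Then $d'/3\le G\le d'$ and $K/2\le2Gk\le K$. Form $Gk$ pairs of classes $(p,\chi)$, with $\chi=\pm1$, and arrange the pairs into $G$ groups of $k$. Take $\mu$ uniform. Any remaining class has weight one and its own covariate value, and is always classified correctly.

A point of class $(p,\chi)$ has covariate $(p,\xi)$, where $\xi=\pm1$ has mean $\chi s_p+o_p$. The classifier $\phi$ reports class $(p,\xi)$. The weight of class $(p,\chi)$ is $1+\chi\delta_p$, with $|\delta_p|\le1/2$. Each pair then has probability $2/K$ in both populations, and the test mean of $\xi$ in pair $p$ is $s_p\delta_p+o_p$.

A1 and A2 hold. The block of $A$ belonging to pair $p$ has determinant $s_p$ and norm at most $\sqrt2$. Its smallest singular value is therefore at least $|s_p|/\sqrt2$, and it equals $|s_p|$ when $o_p=0$.

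For $\omega\in\{\pm1\}^G$, let $h_\omega$ predict class $(p,\omega_g)$ on every pair $p$ in group $g$. Let $\bar\delta_g$ be the average of $\delta_p$ over that group. The excess test risk of $h_{\hat\omega}$ within this family is

$$
\frac kK\sum_g\big(|\bar\delta_g|-\hat\omega_g\bar\delta_g\big).
$$

**Proof of Lemma 3.5.** We use Assouad's argument. Draw $\omega$ uniformly, and then draw the parameters from a prior depending on $\omega$. Suppose that for each $g$:

* flipping $\omega_g$ changes the marginal law of the data by at most $1/8$ in total variation;
* $\omega_g\bar\delta_g\ge\varepsilon$ with probability at least $15/16$.

For any rule $\hat\omega$, the event $\{\hat\omega_g\ne\omega_g,\ \omega_g\bar\delta_g\ge\varepsilon\}$ then has probability at least $7/16-1/16=3/8$. So, with probability at least $1/4$, it occurs for at least $G/8$ groups. Each such group costs at least $2k\varepsilon/K\ge\varepsilon/(2G)$, which gives excess risk at least $\varepsilon/16$.

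When $d=1$, the classes $(p,+1)$ have total prevalence $k(1+\bar\delta_1)/K$. Comparing an estimate with $k/K$ defines a rule $\hat\omega$, and on the event above the estimate errs by at least $\varepsilon/4$. Thus the two conditions imply that $\varepsilon$ is unattainable.

*Part 1.* Take $s_p=\sigma$, $o_p=0$ and $\delta_p=\varepsilon\omega_g$. The train law does not depend on $\omega$. A group has mass at most $1/G$, so flipping one sign produces Kullback–Leibler divergence at most $Cm\varepsilon^2/G$. By Pinsker's inequality we may take $\varepsilon=c\min(1,\sqrt{G/m})$.

*Part 2.* If $d\le K$, take $s_p=2\sigma$, $\delta_p=\varepsilon\omega_g$ and $o_p=-2\sigma\delta_p$. Now the test law does not depend on $\omega$, and the divergence is at most $Cn\varepsilon^2/G$. This allows $\varepsilon=c\min(1,\sqrt{d/n})$.

If $d>K$, take all weights equal to one. Append to the covariate an index $i\le d$ and a sign $\xi'$. For $\omega\in\{\pm1\}^d$, let class $(p,\chi)$ give $(\xi,i,\xi')$ probability

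$$
\frac{1+\chi\sigma\xi+\chi\varepsilon\omega_i\xi'}{4d},
$$

and let $h_\omega$ predict $(p,\omega_i\xi')$. The confusion matrix is as in part 1, and the test law does not depend on $\omega$. Flipping a sign produces divergence at most $Cn\varepsilon^2/d$, and each wrong sign costs at least $\varepsilon/(2d)$. The same argument applies with $d$ signs.

*Part 3.* Put $x_i=1+3i/J$ for $0\le i\le J$. Let $Z$ take the value $(-1)^i\sqrt{x_i}$ with probability $\binom Ji x_i^{-1/2}/W$, where $W\le2^J$ is the normalizing constant. Then $1\le|Z|\le2$.

A finite difference of order $J$ annihilates polynomials of lower degree, so

$$
\mathbb EZ^{2j+1}=W^{-1}\sum_i(-1)^i\binom Jix_i^j=0\qquad(0\le j<J).
$$

The finite difference formula for $1/x$, together with $J!\ge(J/e)^J$, gives

$$
\mathbb EZ^{-1}=W^{-1}\sum_i(-1)^i\binom Ji\frac1{x_i}=\frac{J!\,(3/J)^J}{W\prod_ix_i}\ge8^{-J}.
$$

For each pair, independently draw a copy $Z_p$ of $Z$ and a uniform sign $\zeta_p$. For $p$ in group $g$, set

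$$
s_p=\sigma\zeta_p\omega_gZ_p,\qquad \delta_p=\frac{\omega_g}{2Z_p},\qquad o_p=0 .
$$

Then $\omega_g\bar\delta_g$ has mean at least $8^{-J}/2$ and variance at most $1/(4k)$. By (4), $k\ge K/(4d')\ge64^{J+1}$. Chebyshev's inequality gives the second Assouad condition with $\varepsilon=8^{-J}/4$.

For the first condition, reveal the train labels, the pair containing each test point, and $\zeta_p$ for every pair that contains a test point. The law of this information does not depend on $\omega$, and conditionally on it the pairs are independent. The test signs have mean $\sigma\zeta_p/2$, so they carry no further information. A pair without test points also carries none, because $\zeta_p$ makes the law of $s_p$ symmetric.

Consider a pair with a test point and $N_p$ train points. Given $Z_p$, its signs $z_i=\chi_i\zeta_p\xi_i$ are independent with mean $\sigma\omega_gZ_p$. Their marginal density relative to uniform signs is

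$$
\sum_{I\subseteq\{1,\dots,N_p\}}(\sigma\omega_g)^{|I|}\,\mathbb EZ^{|I|}\prod_{i\in I}z_i .
$$

Flipping $\omega_g$ changes only the terms with $|I|$ odd and larger than $2J$. The products are orthonormal, so the squared total variation distance is at most $\sum_{j>2J}\binom{N_p}j(2\sigma)^{2j}$.

The count $N_p$ is binomial with parameters $n$ and $2/K$, independently of which pairs contain test points. Hence $\mathbb E\binom{N_p}j\le(2en/(jK))^j$. By Jensen's inequality, the expected distance for this pair is at most

$$
\Big(\sum_{j>2J}\vartheta^j\Big)^{1/2}\le\vartheta^J .
$$

The expected number of pairs in group $g$ with a test point is at most

$$
k\min(1,2m/K)\le(K\wedge m)/G\le3M.
$$

The total distance is thus at most $3M\vartheta^J\le1/8$, as required.

Finally, when $d=1$, the unbiased function on pair $p$ is $f^*=1/2+\xi/(2s_p)$. Its within-class variance $(1-s_p^2)/(4s_p^2)$ is of constant order, so $V^{\rm eff}\asymp1/n+1/m$. ∎

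**Proof of Proposition 2.1.** Use the family above with $d=1$, $s_p=1/2$ and $o_p=\delta_p=-1/2$. Class $(p,-1)$ always emits $\xi=-1$, while class $(p,+1)$ emits a uniform sign. The classes $(p,+1)$ have total prevalence $\theta=1/4$.

The covariate takes $K$ values. The matrix of an ACC system is therefore a product of two square matrices: the empirical class distributions and the values of $(1,f)$. If the system is invertible, so are both factors, and its solution matches the empirical test distribution exactly, whatever $f$ is.

Let $Q_p$ be the test frequency of the covariate $(p,+1)$. Let $\epsilon_p$ be the average sign among the $N_p$ train points of class $(p,+1)$. Whenever the estimate is defined,

$$
\hat\theta=\sum_p\frac{2Q_p}{1+\epsilon_p}\ \ge\ U:=\sum_p2Q_p\Big(1-\epsilon_p+\frac{\epsilon_p^2}2\Big).
$$

Condition on train labels for which every $N_p\ge1$. Let $H$ be the average of $1/N_p$, so that $H\ge K/(2n)$. We have $\mathbb EQ_p=1/(4K)$, $\mathbb E\epsilon_p=0$ and $\mathbb E\epsilon_p^2=1/N_p$. Therefore

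$$
\mathbb EU=\frac14+\frac H8,\qquad \operatorname{Var}U\le\frac{25}m+\frac HK .
$$

By Chebyshev's inequality and $m\ge n$, the probability that $U<1/4+H/16$ is $O(n/K^2)$. This proves the claim for ACC.

The same calculation applies to each half-sample used by SELSE. When a system is not invertible, SELSE substitutes uniform proportions, which overestimate $\theta$ by $1/4\ge K/(32n)$. ∎
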